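# Sharp Approximation Limits for Graph Neural Network Heuristics in Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well graph neural networks can approximate the optimal delete relaxation heuristic $h^+$ in the worst case. Chen, Thiébaux and Trevizan showed that message-passing networks can be wrong by a factor of order $\sqrt N$ on planning tasks of size $N$. We show that the best attainable factor is $\Theta(N/\log\log N)$. For models bounded by the $k$-dimensional Weisfeiler–Leman test, we show that it lies between $N^{1-o(1)}/k$ and $N/k$, for all $k\le N$ simultaneously. The latter lower bound holds for delete-free tasks of a single lifted domain. For the optimal heuristic $h^*$, the factor is $2^{\Theta(N)}$ even when $k$ is linear in $N$. All results are unconditional and concern solvable tasks with unit costs.

## 1 Introduction

Graph neural networks (GNNs) are a common tool for learning planning heuristics, since one trained network can be applied to tasks of any size. Their accuracy is limited by what they can distinguish: two tasks that look alike to a network receive the same estimate, whatever their plan costs.

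Chen, Thiébaux and Trevizan (2024) studied this limit for message-passing neural networks (MPNNs) on three graph representations of planning tasks. Their strongest negative result (Thm. 4.5) gives indistinguishable delete-free tasks of size $N=\Theta(n^2)$ with optimal costs $2n-1$ and $n^2$. Thus MPNNs cannot approximate $h^+$ or $h^*$ within a factor $o(\sqrt N)$. They suggest more expressive graph learning methods as a remedy.

The usual measure of expressiveness is the $k$-dimensional Weisfeiler–Leman test ($k$-WL), and MPNNs correspond to $k=1$. Horčík and Šír (2024) and Drexler et al. (2024) study indistinguishable states in planning domains. Khandelwal and Sheth (2026) give a fixed domain which, for every $k\ge2$, has two $k$-WL-equivalent reachable states whose optimal costs differ by one. Multiplicative bounds for larger $k$ follow from covering problems, which are special cases of $h^+$. Atserias and Dawar (2019) obtain a constant factor for vertex cover, and a recent preprint obtains a logarithmic factor for dominating set at fixed $k$ (arXiv:2612.11574). A separate line of work studies the computational complexity of computing and approximating $h^+$ (Betz and Helmert 2009; Bäckström, Jonsson and Ordyniak 2021).

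These results leave open the true approximation factor of MPNNs, and whether higher-order networks do much better. We answer both questions.

| Model | Heuristic | Earlier lower bound | This paper |
|---|---|---|---|
| MPNN | $h^+$ | $\Omega(\sqrt N)$ | $\Theta(N/\log\log N)$ |
| $k$-WL | $h^+$ | $\Omega(\log N)$ for fixed $k$ | between $N^{1-o(1)}/k$ and $N/k$, for all $k\le N$ |
| $k$-WL | $h^*$ | as for $h^+$ | $2^{\Theta(N)}$, for all $k\le cN$ |

The second row is our main result. Its upper bound comes from simply checking all relaxed plans of at most $k$ steps. Up to a factor $N^{o(1)}$, no model bounded by $k$-WL has a better guarantee, regardless of its depth, width or training.

## 2 Background and Notation

**Planning.** A STRIPS task $\Pi=\langle P,A,s_0,G\rangle$ has propositions $P$, actions $A$, an initial state $s_0\subseteq P$ and a goal $G\subseteq P$. An action $a$ can be applied in $s$ when $\mathrm{pre}(a)\subseteq s$, and produces $(s\setminus\mathrm{del}(a))\cup\mathrm{add}(a)$. All actions cost 1. We write $h^*(\Pi)$ for the length of a shortest plan, and $h^+(\Pi)$ for this length after all delete effects are removed. The two agree on delete-free tasks. The *size* of $\Pi$ is
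$$|P|+|A|+\sum_{a\in A}\bigl(|\mathrm{pre}(a)|+|\mathrm{add}(a)|+|\mathrm{del}(a)|\bigr).$$
A solvable task of size $N$ has $h^+\le N$ and $h^*\le2^N$. Logarithms are binary, and $[n]=\{1,\dots,n\}$.

**Graph neural networks.** Graphs have node features and edge labels. We use the folklore version of $k$-WL, so 1-WL is colour refinement.

Two graphs are $k$-WL-equivalent exactly when Duplicator wins the *bijective game* with $k+1$ pairs of pebbles (Cai, Fürer and Immerman 1992; Hella 1996). In each round Spoiler lifts a pair of pebbles, Duplicator chooses a bijection between the node sets, and Spoiler puts the pair on a node and its image. Duplicator wins if the pebbles always define a partial isomorphism.

A function on graphs is *$k$-bounded* if it is constant on $k$-WL-equivalence classes. MPNNs are 1-bounded, and on a finite set of graphs they can realise every 1-bounded function (Xu et al. 2019; Morris et al. 2019). The standard higher-order networks on $k$-tuples are $k$-bounded (see Geerts and Reutter 2022).

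## 3 Representation

We use the three graphs of Chen, Thiébaux and Trevizan (2024).

### Grounded Graphs

The *STRIPS learning graph* $\mathrm{SLG}(\Pi)$ has node set $P\cup A$. For $\iota\in\{\mathrm{pre},\mathrm{add},\mathrm{del}\}$, an edge labelled $\iota$ joins $a$ to each $p\in\iota(a)$. Node features record membership in $P$, $s_0$ and $G$. We write $\Pi\equiv_k\Pi'$ if the two SLGs are $k$-WL-equivalent.

For the *FDR learning graph* (FLG), each proposition is read as a binary variable. It becomes a variable node joined to two value nodes, and each action is joined to the values it requires or sets.

### Lifted Graphs

For the *lifted learning graph* (LLG), each proposition can be read as a nullary predicate. The result is the SLG with its edges subdivided, and with the initial state and goal recorded on extra leaves.

A second lifted encoding is available for *binary* tasks. By this we mean delete-free tasks in which every action has exactly two preconditions and one add effect. The *derivation domain* has two predicates and one schema:
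$$\mathrm{pre}=\{\mathrm{rule}(a,x,y,z),\ \mathrm{holds}(x),\ \mathrm{holds}(y)\},\qquad \mathrm{add}=\{\mathrm{holds}(z)\}.$$
A binary task becomes an instance with objects $P\cup A$. The atom $\mathrm{rule}(a,x,y,z)$ is true when $x,y$ are distinct preconditions of $a$ and $z$ is its effect. The predicate $\mathrm{holds}$ encodes $s_0$ and $G$. Plan costs are preserved. The LLG has a fixed part for the schema, and nodes for the objects, the initial and goal atoms, and their argument positions.

All these graphs have size linear in that of $\Pi$. They also share the following property.

**Definition 3.1.** A representation is *$c$-local* if its nodes are tagged tuples of at most $c$ SLG nodes, with tags from a fixed finite set. Which tagged tuples are nodes, their features, and the edges between them must depend only on the tags and on the features, equalities and edges among the entries.

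The FLG is 1-local, the nullary LLG is 2-local, and the LLG of the derivation domain is 4-local.

## 4 Expressiveness

We say that $F$ *approximates $h$ within a factor $\rho$* if $h/\rho\le F\le h$. Any two-sided multiplicative guarantee can be rescaled to this form.

**Definition 4.1.** Let $\mathrm{gap}_k(h,N)$ be the maximum of $h(\Pi')/h(\Pi)$ over solvable tasks $\Pi\equiv_k\Pi'$ of size at most $N$ with $h(\Pi)>0$.

This is exactly the best factor that a $k$-bounded function of the SLG attains on solvable tasks of size at most $N$. No such function does better, and returning the least value of $h$ in each class attains it. All proofs are in the appendix.

We first settle the case of MPNNs. The lower bound nests $O(\log\log N)$ levels of a gadget in which colour refinement confuses the rows of a grid with its columns. The upper bound shows that a much shorter plan would reveal itself in the colour classes.

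**Theorem 4.2 (The approximation factor of MPNNs).** We have $\mathrm{gap}_1(h^+,N)=\Theta(N/\log\log N)$. The lower bound is attained by delete-free tasks whose FLGs and nullary LLGs are also 1-WL-equivalent.

The tasks in this proof differ in their short cycles, so 2-WL separates them. Our main theorem needs a different construction.

**Theorem 4.3 (The approximation factor at every WL dimension).** For every $\varepsilon>0$ there is $N_0$ such that, for all $N\ge N_0$ and $1\le k\le N$,
$$N^{1-\varepsilon}/k\ \le\ \mathrm{gap}_k(h^+,N)\ \le\ N/k .$$
The lower bound is attained by binary tasks.

In both tasks of the construction, a plan must derive at least one label at each position of a layered network. In the first task, one label per position suffices. In the second, every layer contains a parity system that is far from satisfiable. If the lists of derived labels did not grow across a layer, we could match them up and extract a nearly satisfying assignment. The lists therefore grow until the plan has almost linear length. Sparse random connections between layers preserve the list sizes while hiding the parity systems from $k$-WL.

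Several ingredients come from earlier work. Comparing a parity system with its homogeneous version follows Cai, Fürer and Immerman (1992) and Atserias and Dawar (2019). Our local consistency argument adapts the width method of Ben-Sasson and Wigderson (2001). Constraints modulo small subspaces that span the whole space along long paths were used by Tucker-Foltz (2021). Matching local lists into global assignments is the subject of Gotlib and Kaufman (2022). We also use the lossless condenser of Guruswami, Umans and Vadhan (2009).

Changing the representation or fixing the domain does not help.

**Corollary 4.4 (Other graphs and a fixed domain).** Consider the FLG, the nullary LLG, or the LLG of the derivation domain. For every $\varepsilon>0$, all large $N$ and all $k\ge1$, there are two solvable delete-free tasks whose graphs have size at most $N$ and are $k$-WL-equivalent, and whose optimal costs differ by a factor of at least $N^{1-\varepsilon}/k$.

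With delete effects the gap becomes exponential. This is much easier to prove, by combining a standard parity construction with a binary counter.

**Theorem 4.5 (The approximation factor for $h^*$).** There is $c>0$ such that $2^{cN}\le\mathrm{gap}_k(h^*,N)\le2^N$ for all large $N$ and all $1\le k\le cN$.

These are worst-case statements, and they do not preclude accurate heuristics on particular domains. They also do not cover models that break symmetry with node identifiers or random features.

## 5 Conclusion

We have found the best approximation factor for $h^+$ up to a constant for MPNNs, and up to $N^{o(1)}$ at every level of the WL hierarchy. In particular, a guarantee of $N^{1-\alpha}$ with $0<\alpha<1$ requires dimension $N^{\alpha-o(1)}$, and dimension $\lceil N^\alpha\rceil$ suffices. It remains open to determine the $N^{o(1)}$ term for $k\ge2$ and to make the construction explicit.

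## A Proofs of Theorems

### A.1 Proof of Theorem 4.2

**Lower bound.** Define a tree with $2^m$ leaves recursively. For $m=0$ it is one leaf. Otherwise its root has $t=2^{\lceil m/3\rceil}$ children, each carrying the tree for $m'=\lfloor2m/3\rfloor$. The depth is $O(\log m)$.

We define delete-free tasks $\Pi,\Pi'$ with $s_0=\emptyset$. Each tree node $u$ has a proposition $g_u$, and the goal is $g_{\rm root}$. For a leaf $u$, one action without preconditions adds $g_u$. A node $u$ with children $u_1,\dots,u_t$ has propositions $c_{u,i,j}$ for $i,j\in[t]$ and the following actions.

- For $i\in[t]$, action $a_{u,i}$ requires the row $\{c_{u,i,j}:j\in[t]\}$ and adds $g_u$.
- For $j\in[t]$, action $b_{u,j}$ requires $g_{u_j}$. It adds row $j$ in $\Pi$, and column $j$ in $\Pi'$.

The common size $f(m)$ satisfies $f(m)=tf(m')+O(t^2)$. Hence $f(m)/2^m=f(m')/2^{m'}+O(2^{-m/3})$, and $f(m)=O(2^m)$.

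A plan for $\Pi$ can follow one branch, so $h^+(\Pi)=O(\log m)$. In $\Pi'$, completing any row needs every $b_{u,j}$. Thus every leaf is needed and $h^+(\Pi')\ge2^m$.

Partition the SLG nodes by their depth in the tree and their kind ($g$, $c$, $a$, $b$ or leaf action). The features of a node, and its number of neighbours in each class under each edge label, depend only on its class. These data and the class sizes are the same in both tasks, so colour refinement does not separate them. The same holds for the FLG and the nullary LLG when nodes are classed by their tag and the classes of their entries. Taking $m=\log N-O(1)$ proves the lower bound.

**Upper bound.** Let $\Pi\equiv_1\Pi'$ be solvable and of size at most $N$. Let $a_1,\dots,a_\ell$ be an optimal relaxed plan for $\Pi$ with $\ell\ge1$, and put $\ell'=h^+(\Pi')$. Use the stable colouring of the two SLGs. Let $A_i$ be the set of actions of $\Pi'$ coloured like $a_i$, and let $d_i=|\mathrm{add}(a_i)|\ge1$. Counting edges gives $|A_i|\le N/d_i$. We claim that for every $I\subseteq[\ell]$,
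$$\ell'\le\Bigl(1+\sum_{i\notin I}|A_i|\Bigr)\prod_{i\in I}(1+d_i).\tag{1}$$

Treat the goals of $\Pi$ and $\Pi'$ as the preconditions of dummy actions $a_{\ell+1}$ and $a'_{\ell+1}$, and put $A_{\ell+1}=\{a'_{\ell+1}\}$. Assign each non-initial precondition of $a_j$ to an index $i<j$ such that $a_i$ adds it. At most $d_i$ preconditions of $a_j$ are assigned to $i$. For each $a'\in A_j$, transfer this assignment along a colour-preserving bijection $\mathrm{pre}(a_j)\to\mathrm{pre}(a')$. By stability, a precondition of $a'$ assigned to $i$ has an achiever in $A_i$.

Put $U_{\ell+1}=A_{\ell+1}$ and define $U_\ell,\dots,U_1$ in turn. If $i\notin I$, let $U_i=A_i$. If $i\in I$, let $U_i\subseteq A_i$ contain one achiever for each precondition assigned to $i$ of each member of each $U_j$ with $j>i$. In this case $|U_i|\le d_i\sum_{j>i}|U_j|$. Executing $U_1,\dots,U_\ell$ in order is a relaxed plan for $\Pi'$, and (1) follows.

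Since $\ell'\le N$, it suffices to show that $\ell'/\ell\ge N/\log N$ implies $\ell\ge(1-o(1))\log\log N$. Sort the $d_i$ as $d_{(1)}\le\dots\le d_{(\ell)}$ and put $P_j=\prod_{i\le j}(1+d_{(i)})$. For $0\le j<\ell$, applying (1) to the $j$ smallest gives
$$\ell'\le2\ell NP_j/d_{(j+1)}.$$
Thus $d_{(j+1)}\le2P_j\log N$ and $P_{j+1}\le3P_j^2\log N$. By induction, $3P_j\log N\le(3\log N)^{2^j}$. Finally, (1) with $I=[\ell]$ gives $P_\ell\ge\ell'\ge N/\log N$. Hence $N\le(3\log N)^{2^\ell}$, as required. ∎

### A.2 Proof of Theorem 4.3

Fix integers $r\ge8$ and $C\ge1$. Let $n$ be large and let $d$ be an integer with $n/C\le d\le Cn$. Put
$$K=2^n,\qquad m=rd,\qquad\Gamma=\mathbb F_2^m.$$
Each occurrence of $\mathrm{poly}$ stands for a bound $n^{O(1)}$ whose exponent depends only on $r$ and $C$.

**Proposition A.1.** There are solvable binary tasks $\Pi,\Pi'$ of size at most $K2^{m+d}\,\mathrm{poly}$ such that
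$$h^+(\Pi)\le K\,\mathrm{poly},\qquad h^+(\Pi')\ge K2^{m-4d-2},$$
and $\Pi\equiv_k\Pi'$ for all $k\le K/\mathrm{poly}$.

*Proof of Theorem 4.3 from Proposition A.1.* For the upper bound, let $\Pi\equiv_k\Pi'$. The existence of a relaxed plan of length $\ell$ is expressible over the SLG with $\ell+1$ variables: one for each action, and one to range over preconditions and goals. So if $h^+(\Pi)\le k$, then $h^+(\Pi')\le h^+(\Pi)$. Otherwise the ratio is at most $N/k$.

For the lower bound we may assume $k\le N^{1-\varepsilon}$. Choose $r\ge\max(8,8/\varepsilon)$ and
$$n=\lceil\log(kN^{1/r})\rceil,\qquad d=\Bigl\lfloor\frac{\log(N^{1-2/r}/k)}{r+1}\Bigr\rfloor .$$
Both are $\Theta(\log N)$ uniformly in $k$, so a suitable $C$ exists. For large $N$, the tasks have size at most $N^{1-1/r}\mathrm{poly}\le N$, and $k\le K/\mathrm{poly}$. Their cost ratio is at least
$$\frac{2^{(r+1)d-5d}}{\mathrm{poly}}\ge\frac{N^{1-7/r}}{k\,\mathrm{poly}}\ge\frac{N^{1-\varepsilon}}k.\qquad∎$$

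The rest of this subsection proves Proposition A.1.

#### Step 1: Three tools

Let $H=\mathbb F_2^n$ be the hypercube graph. The *route* from one vertex to another corrects the differing bits from left to right. The *bag* of $v\in H^r$ is the set of vertices on the routes from $v_1$ to $v_1,\dots,v_r$.

Take Boolean variables $y(j,a)$ for $j\in[r]$ and $a\in H$. A set $E\subseteq H^r$ and a vector $b\in\mathbb F_2^E$ define the equations
$$\sum_{j\in[r]} y(j,v_j)=b_v\qquad(v\in E).$$

**Lemma A.2 (Parity system).** There is $c_0=c_0(r)\in(0,1)$ such that, for large $n$, some $E$ of size $16rK$ and some $b$ have these properties.

1. Every assignment violates at least $4rK$ equations.
2. In any $s\le c_0K$ equations, at least $s$ variables occur exactly once.
3. Each vertex of $H$ lies in the bags of $O(n)$ tuples of $E$.

*Proof.* Choose the tuples and right-hand sides independently and uniformly. The tuples are distinct with probability $1-o(1)$. By Hoeffding's inequality and a union bound, property 1 fails with probability at most $2^{rK}e^{-2rK}$.

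Reveal the $rs$ variables of $s$ given equations one at a time. Each repeats an earlier one with probability at most $s/K$. So there are at least $rs/4$ repeats with probability at most $2^{rs}(s/K)^{2s}$. The union bound over all sets of at most $c_0K$ equations is
$$\sum_{1\le s\le c_0K}(16er2^rs/K)^s\le1/3$$
for small $c_0$. With fewer than $rs/4$ repeats, at least $rs/2$ variables occur once.

By translation invariance, a given vertex lies in a random bag with probability at most $r(n+1)/K$. The Chernoff bound and a union bound over $H$ give property 3 with probability $1-o(1)$. ∎

**Lemma A.3 (Lossless subspaces).** For $\gamma=1/\mathrm{poly}$ there are $q\le\mathrm{poly}$ subspaces $W_1,\dots,W_q\le\Gamma$ of dimension $d$ such that every $S\subseteq\Gamma$ with $|S|\le2^{m-2d}$ satisfies
$$\mathbb E_{i\in[q]}|S+W_i|\ge(1-\gamma)2^d|S|.$$

*Proof.* We use Theorem 3.3 of Guruswami, Umans and Vadhan (2009). Identify $\mathbb F_q^m$ with the polynomials of degree less than $m$, and let $\chi$ be irreducible of degree $m$. For positive integers $g,l$ and $i\in\mathbb F_q$, put
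$$\Psi_i(f)=\bigl((f^{g^j}\bmod\chi)(i)\bigr)_{0\le j<l}.$$
The theorem states that if $|S|\le g^l$, then
$$\sum_{i\in\mathbb F_q}|\Psi_i(S)|\ge\bigl(q-(m-1)(g-1)l\bigr)|S|.$$
When $q$ and $g$ are powers of two, each $\Psi_i$ is $\mathbb F_2$-linear, as observed by Cheraghchi (2011).

Take $c=\lceil\log(m^2/\gamma)\rceil$, $g=2^{2rc}$, $q=2^cg$ and $l=\lceil(m-2d)/(2rc)\rceil$. Then $g^l\ge2^{m-2d}$ and $mgl\le\gamma q$. The number of output bits of $\Psi_i$ is
$$l(2r+1)c\le m-2d+d/2+(2r+1)c\le m-d.$$
So the kernel of $\Psi_i$ on $\Gamma\subseteq\mathbb F_q^m$ contains a subspace $W_i$ of dimension $d$. It satisfies $|S+W_i|\ge2^d|\Psi_i(S)|$. ∎

The conclusion is preserved if one invertible linear map is applied to all the $W_i$.

For the third tool, consider finitely many unknowns, each ranging over a finite $\mathbb F_2$-vector space. Consider finitely many conditions $\lambda_e(\alpha)=\mu_e$ on them, where each $\lambda_e$ is linear and may be vector-valued. A *combination* $\theta$ chooses a linear functional $\theta_e$ on the target space of each $\lambda_e$. Its *weight* is the number of nonzero $\theta_e$. Its *form* is $\sum_e\theta_e\circ\lambda_e$. Its *width* is the number of unknowns on which the form depends.

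**Lemma A.4 (Local solutions).** Let $\nu,w\ge1$. Suppose every combination of width at most $\nu$ and weight at most $2w$ has weight at most $w$. Then there are at most $2w$ *exceptional* conditions, determined by the $\lambda_e$ alone, with the following property.

If $\mu_e=0$ for all exceptional $e$, there is a nonempty family of *admissible* partial assignments that is closed under restriction. Each member satisfies all conditions within its domain, and extends admissibly to any larger domain of size at most $\nu$.

*Proof.* For a set $U$ of at most $\nu$ unknowns, let $\mathcal L_U$ consist of the combinations of weight at most $w$ whose form depends only on $U$. By hypothesis, $\mathcal L_U$ is closed under addition, so it is a vector space.

Call $e$ exceptional if $\theta_e\ne0$ for some $\theta\in\mathcal L_\emptyset$. In that case $\theta_e\neq0$ for at least half of $\mathcal L_\emptyset$. Averaging the weights shows that at most $2w$ conditions are exceptional.

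Call an assignment $\alpha$ on $U$ admissible if
$$\sum_e\theta_e(\lambda_e(\alpha))=\sum_e\theta_e(\mu_e)\qquad\text{for all }\theta\in\mathcal L_U.$$
The empty assignment is admissible, and restrictions of admissible assignments are admissible. Combinations of weight one enforce the conditions within $U$.

Suppose $\alpha$ has no admissible extension to $U'\supseteq U$, where $|U'|\le\nu$. By linear algebra, some sum of the equations given by $\mathcal L_{U'}$ depends only on $U$ and is violated by $\alpha$. The corresponding combination lies in $\mathcal L_{U'}$, hence in $\mathcal L_U$. So $\alpha$ is not admissible. ∎

#### Step 2: Lists must grow

Fix $E$ from Lemma A.2. From now on, a *bag* is either the bag of a tuple of $E$ or a square (two-dimensional face) of $H$. Each bag is connected in $H$ and has at most $\mathrm{poly}$ vertices. Each vertex lies in at most $\mathrm{poly}$ bags. Put
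$$V=\bigcup_{\text{bags }\beta}\beta^r.$$
Then $E\subseteq V$ and $K\le|V|\le K\,\mathrm{poly}$. Write $\bar a=(a,\dots,a)$. Two tuples of $V$, possibly equal, are *$j$-adjacent* if they agree outside coordinate $j$.

A *label* is a pair $\omega=(x,y)\in\Gamma\times\mathbb F_2^r$. Given $b\in\mathbb F_2^E$, it is *allowed at $v$* if $v\notin E$ or $\sum_jy_j=b_v$.

A *frame* is a decomposition $\Gamma=B_1\oplus\dots\oplus B_r$ into subspaces of dimension $d$. Put $\hat B_j=B_j\times\langle\mathbf e_j\rangle$, where $\mathbf e_j$ is the $j$-th unit vector. A set of labels is a *code* for the frame if, for all $j<j'$, distinct labels have $x$-parts that are incongruent modulo $B_j+B_{j'}$.

**Lemma A.5 (Growth).** There is $\delta=1/\mathrm{poly}\le1/2$ with the following property. Let $b$ be any vector for which every assignment violates at least $K$ equations. Fix a frame and an integer $s\ge1$. Suppose sets of labels $C_v,S_v$ for $v\in V$ satisfy two conditions.

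- For all but at most $\delta|V|$ tuples $v$, the set $C_v$ is a code of $s$ labels allowed at $v$. For the others it is empty.
- Whenever $u$ is $j$-adjacent to $v$ and $\omega\in C_u$, the set $S_v$ meets $\omega+\hat B_j$.

Then $|S_v|\ge(1+\delta)s$ for at least $\delta|V|$ tuples $v$.

*Proof.* The bounds $\mathrm{poly}$ in this proof do not depend on $\delta$. Suppose the conclusion fails. Call $v$ *good* if $|C_v|=s$ and $|S_v|<(1+\delta)s$. At most $2\delta|V|$ tuples are not good.

*Matching adjacent lists.* For $j$-adjacent $u,v$, match labels of $C_u$ and $C_v$ that are congruent modulo $\hat B_j$. By the code property, this is a partial bijection. The set $S_v$ meets every $\hat B_j$-coset that meets $C_u\cup C_v$. So if $u,v$ are good, fewer than $\delta s$ labels on each side are unmatched.

These matchings transport labels along walks in $V$. Consider two walks with the same endpoints whose steps use only coordinates $j$ and $j'$. They transport a label to the same result whenever both are defined, since the results lie in one code and are congruent modulo $\hat B_j+\hat B_{j'}$.

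*Matching within a bag.* A *section* over a bag $\beta$ is a family $(\omega_v\in C_v)_{v\in\beta^r}$ in which the labels of adjacent tuples are matched. Suppose all tuples of $\beta^r$ are good, and let $a\in\beta$. There are at most $\mathrm{poly}$ walks in $\beta^r$ of length at most $r+1$ from $\bar a$. Hence all but $\mathrm{poly}\cdot\delta s$ labels $\omega\in C_{\bar a}$ can be transported along all these walks.

Each such $\omega$ belongs to a section. Define $\omega_v$ by transport along the *standard walk* from $\bar a$ to $v$, which sets coordinates $1,\dots,r$ in order. Let $u,v$ be $j$-adjacent, and take the standard walk to $u$ followed by the step to $v$. Move this last step backwards by swapping consecutive steps, then merge it with step $j$. Each modification involves at most two coordinates, so it preserves the result. We end with the standard walk to $v$, so $\omega_u$ is matched to $\omega_v$.

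*Matching across the hypercube.* Let $C^*_a=C_{\bar a}$ if this set is nonempty, and otherwise let $C^*_a$ consist of $s$ dummy elements. For $\omega\in C_a^*$, call $(a,\omega)$ *safe* if every bag containing $a$ has a section with value $\omega$ at $\bar a$. At most $\mathrm{poly}\cdot\delta K$ vertices lie in a bag containing a tuple that is not good. So the fraction of unsafe pairs is some $\delta'\le\mathrm{poly}\cdot\delta$.

Orient each edge $aa'$ of $H$. Extend transport along the standard walk from $\bar a$ to $\bar a'$ to a bijection $\tau_{aa'}:C^*_a\to C^*_{a'}$, and put $\tau_{a'a}=\tau_{aa'}^{-1}$. Every section over a bag containing $a$ and $a'$ respects these bijections.

Choose $o\in H$ and $\omega\in C^*_o$ uniformly. Let $\zeta(a)$ be the image of $\omega$ under the bijections along the route from $o$ to $a$. Call $a$ *sound* if $(a',\zeta(a'))$ is safe for every $a'$ on this route.

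Let $a^i$ have its first $i$ bits from $a$ and the rest from $o$. The route visits exactly the vertices $a^0,\dots,a^n$. For uniform $a$, each pair $(a^i,\zeta(a^i))$ is uniformly distributed. We can therefore fix $o,\omega$ so that at most $(n+1)\delta'K$ vertices are not sound.

If $a$ is sound and $a'$ is a neighbour, then
$$\tau_{aa'}(\zeta(a))=\zeta(a').\tag{2}$$
To see this, let $a,a'$ differ in bit $i_0$. We prove the identity for the edge $a^ia'^i$ by induction on $i\ge i_0$. For $i=i_0$, this edge is the last edge of the route to one of its endpoints, so the identity holds by definition. From $i$ to $i+1$, either the edge is unchanged or the two edges are opposite sides of a square. In the second case, safety gives a section over the square through $\zeta(a^i)$. By induction and the definition of $\zeta$, it contains $\zeta(a'^i)$, $\zeta(a^{i+1})$ and $\zeta(a'^{i+1})$. This gives the identity for $i+1$.

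*Extracting an assignment.* Let $y(j,a)$ be bit $j$ of the $y$-part of $\zeta(a)$, or 0 if $\zeta(a)$ is a dummy. Suppose the bag of $v\in E$ has only sound vertices. Take a section $(\omega_u)$ over it through $\zeta(v_1)$. By (2) and connectivity, $\omega_{\bar a}=\zeta(a)$ throughout the bag.

Some walk in the bag from $v$ to $\overline{v_j}$ avoids coordinate $j$, and so preserves bit $j$ of the $y$-part. Hence the $y$-part of $\omega_v$ is $(y(j,v_j))_{j\in[r]}$. Since $\omega_v$ is allowed at $v$, the equation of $v$ holds.

Thus at most $O(n)(n+1)\delta'K\le\mathrm{poly}\cdot\delta K$ equations are violated. For small enough $\delta=1/\mathrm{poly}$ this is less than $K$, a contradiction. ∎

#### Step 3: The network

Fix $\delta$ from Lemma A.5 and put
$$\gamma=\frac{\delta}{48r^22^r},\quad T=\lceil2m/\delta\rceil,\quad D=\lceil4/\delta^2\rceil,\quad L=C+r+1,\quad\eta=\frac1{12L}.$$
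Take $W_1,\dots,W_q$ from Lemma A.3, and fix linear isomorphisms $J_i:\mathbb F_2^r\times\mathbb F_2^{d-r}\to W_i$.

A random square matrix over $\mathbb F_2$ is invertible with probability above $1/4$. So $r$ independent uniform $d$-dimensional subspaces form a frame with probability above $1/4$. By averaging, there are $\Lambda_1,\dots,\Lambda_r\in GL(\Gamma)$ such that
$$(\Lambda_1W_{\varphi_1},\dots,\Lambda_rW_{\varphi_r})$$
is a frame for at least a quarter of all $\varphi\in[q]^r$. Let $\Phi$ be the set of these $\varphi$, which we also call frames.

The *positions* are $(t,\varphi,v,\mathrm{in})$ and $(t,\varphi,v,\mathrm{out})$ for $0\le t\le T$, $\varphi\in\Phi$ and $v\in V$. We call $t$ the layer. For each out-position $p$, choose $R_p\in GL(\Gamma)$ uniformly. All random choices are independent. There are two kinds of arcs, each with a compatibility relation between labels at its source and its target.

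- **Local arcs.** For all $t,\varphi,j$ and all $j$-adjacent $u,v$, an arc leads from $(t,\varphi,u,\mathrm{in})$ to $(t,\varphi,v,\mathrm{out})$. Labels $\omega,\omega'$ are compatible if $\omega'-\omega\in\hat B_j$ in the frame $\varphi$.
- **Wires.** A *type* is a tuple $(t,\varphi,\varphi',i,\rho)$ with $t<T$, $\varphi,\varphi'\in\Phi$, $i\in[q]$ and $\rho\in[D]$. For each type choose a uniform permutation $\sigma$ of $V$. For each $v$, a wire $e$ leads from $p=(t,\varphi,v,\mathrm{out})$ to $(t+1,\varphi',\sigma(v),\mathrm{in})$. Put $M_e=R_pJ_i$ and $Z_e=M_e(\{0\}\times\mathbb F_2^{d-r})$. Labels $(x,y),(x',y')$ are compatible if
$$x'-x-M_e(y,0)\in Z_e.$$

The network is acyclic. It has at most $K\,\mathrm{poly}$ positions, each incident with at most $\mathrm{poly}$ arcs.

A position $(t,\varphi,v,\cdot)$ *uses* the $r$ *slots* $(t,\varphi,j,v_j)$ for $j\in[r]$. Two positions are *close* if they use a common slot. A set of $s$ wires has $2s$ ends, and its *clusters* are the connected components of these ends under closeness. A *chain* is a sequence of distinct wires, each traversed in either direction, in which each wire finishes close to where the next starts. It is *closed* if the last also finishes close to where the first starts.

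**Lemma A.6.** For some $s_{\max}=K/\mathrm{poly}$, the following hold with probability $1-o(1)$.

1. For all $t,\varphi,\varphi',i$ and all $U\subseteq V$ with $|U|\ge\delta|V|/2$, the images of $U$ under the $D$ corresponding permutations miss at most $\delta|V|$ tuples.
2. Every set of $s\le s_{\max}$ wires has at least $(1-\eta)s$ clusters.
3. There are at most $\mathrm{poly}$ closed chains of fewer than $2L$ wires.
4. In every chain of $2L$ wires with at least $L$ distinct sources, the spaces $Z_e$ span $\Gamma$.

*Proof.* For property 1, fix $U$ and a set $U'$ of at least $\delta|V|$ tuples. All $D$ images avoid $U'$ with probability at most $(1-\delta)^{D|U|}\le e^{-2|V|}$. There are at most $4^{|V|}\mathrm{poly}$ choices in the union bound.

Choose $Q=\mathrm{poly}$ so that there are at most $Q$ types, at most $Q|V|$ positions, and at most $Q$ positions close to any given one. Any $s\le|V|/2$ distinct prescribed wires are all present with probability at most $(2/|V|)^s$.

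For property 2, an ordered list of $s$ wires with $c$ clusters can be described as follows. Give the types. Choose one root end in each cluster, and give its position. For every other end, give its parent in a spanning tree of its cluster, and a position close to that of the parent. So the expected number of such sets of wires is at most
$$\frac1{s!}\,Q^s\,4^s\,(Q|V|)^c\,(2sQ)^{2s-c}\Bigl(\frac2{|V|}\Bigr)^s\le(32eQ^3)^s\Bigl(\frac s{|V|}\Bigr)^{s-c}.$$
Put $s_{\max}=K/(32eQ^3n)^{1/\eta}$. For $s\le s_{\max}$ and $c<(1-\eta)s$, the bound is at most $n^{-s}$. Its sum over $s$ and $c$ is $o(1)$.

For property 3, a closed chain of $\ell$ wires is determined by $\ell$ types and $\ell$ ordered pairs of close positions. The expected number is at most $(2Q^3)^\ell$. Apply Markov's inequality.

For property 4, fix the permutations. There are at most $K\,\mathrm{poly}$ chains of $2L$ wires. A given nonzero functional on $\Gamma$ vanishes on $Z_e$ with probability at most $2^{-(d-r)}$, independently for wires with distinct sources. So the failure probability is at most
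$$2^{n+m-L(d-r)}\mathrm{poly}\le2^{-d+Lr}\mathrm{poly}=o(1).\qquad∎$$

Fix a network with these four properties.

#### Step 4: The tasks and their costs

For $b\in\mathbb F_2^E$ we define a binary task $\Pi(b)$. At an in-position with tuple $v$, the allowed labels are those allowed at $v$. At out-positions, all labels are allowed. Number the arcs leaving a position $p$ as $1,\dots,n_p$.

- There is a proposition $[p,\omega,i]$ for each position $p$, each allowed label $\omega$, and $0\le i\le n_p$. It is initially true when $i=0$. We abbreviate $[p,\omega,n_p]$ to $[p,\omega]$.
- Suppose the $i$-th arc leaving $p$ ends at $p'$. For each compatible pair of allowed labels $\omega,\omega'$, an action requires $[p,\omega,i-1]$ and $[p',\omega']$, and adds $[p,\omega,i]$.
- Each in-position $p$ of layer 0 has a goal proposition $g_p$. For each allowed $\omega$, an action requires $[p,\omega,0]$ and $[p,\omega]$, and adds $g_p$.

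A label has at most $2^{d+1}$ compatible labels across any arc. So the size is at most $K2^{m+d}\mathrm{poly}$. Every label has an allowed compatible label across every outgoing arc, because wires do not constrain $y'$. Since the network is acyclic, $\Pi(b)$ is solvable.

In $\Pi(0)$, the zero label is allowed everywhere and compatible with itself. One action per arc and one per goal form a plan, so $h^+(\Pi(0))\le K\,\mathrm{poly}$.

**Lemma A.7.** If every assignment violates at least $K$ equations for $b$, then $h^+(\Pi(b))\ge K2^{m-4d-2}$.

*Proof.* Fix a plan. Let $S_p$ be the set of labels $\omega$ for which $[p,\omega]$ is true at its end. For every arc from $p$ to $p'$, each label of $S_p$ has a compatible label in $S_{p'}$.

Put $s(0)=1$ and $s(t+1)=\lceil(1+\delta/2)s(t)\rceil$. Let $t^*$ be the first $t$ with $2s(t)>2^{m-4d}$. Since $s(t)\ge2^{\delta t/2}$, we have $t^*\le T$. We prove the following for every $t\le t^*$:

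> For some $\varphi\in\Phi$ and all but at most $\delta|V|$ tuples $v$, the set $S_{(t,\varphi,v,\mathrm{in})}$ contains a code for $\varphi$ of size $s(t)$.

At $t=t^*$ this gives at least $(K/2)2^{m-4d-1}$ true propositions that are not initial. Each action adds one proposition, so the lemma follows.

The case $t=0$ holds because the goals are reached. Suppose the claim holds for some $t<t^*$ with frame $\varphi$, and write $s=s(t)$. By Lemma A.5, at least $\delta|V|$ positions $p=(t,\varphi,v,\mathrm{out})$ have a subset $S\subseteq S_p$ of size
$$\lceil(1+\delta)s\rceil\le2s\le2^{m-4d}.$$
Fix such $p$ and $S$, and let $X$ be the set of $x$-parts of $S$.

Choose $i\in[q]$ and $\varphi'\in[q]^r$ uniformly. Put $M=R_pJ_i$, $Z=M(\{0\}\times\mathbb F_2^{d-r})$ and $B'_j=\Lambda_jW_{\varphi'_j}$. For $j<j'$ consider the map
$$X\times\mathbb F_2^d\times B'_j\times B'_{j'}\to\Gamma,\qquad(x,(y,z),x_1,x_2)\mapsto x+M(y,z)+x_1+x_2.$$
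The *defect* of a map is the size of its domain minus the size of its image. Apply Lemma A.3 three times, adding one independently chosen subspace each time. This is permitted because $2^{2d}|X|\le2^{m-2d}$. The expected size of the image is at least $(1-\gamma)^32^{3d}|X|$, so the expected defect is at most $3\gamma2^{3d}|X|$.

Restrict the domain to $(x,y)\in S$. This cannot increase the defect. The restricted domain has $2^{3d-r}|S|$ elements. Its image is a union of cosets of $Z+B'_j+B'_{j'}$, each of size at most $2^{3d-r}$. Hence, by deleting at most $3\gamma2^r|S|$ labels in expectation, we can make the points $x+M(y,0)$ of the remaining labels pairwise incongruent modulo this space.

Sum over $j<j'$, and condition on the event $\varphi'\in\Phi$, which has probability at least $1/4$. The expected number of deletions is then at most $6r^22^r\gamma|S|=\delta|S|/8$. So for at least half of the pairs $(i,\varphi')\in[q]\times\Phi$, the number of remaining labels is at least
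$$(1-\delta/4)(1+\delta)s\ge(1+\delta/2)s.$$
Call these pairs *successful* for $p$.

Take a wire leaving $p$ whose type contains a successful pair. For each remaining label $(x,y)$, choose a compatible label $(x',y')$ in the set $S_{p'}$ of its target $p'$. Since $x'\equiv x+M(y,0)$ modulo $Z$, these labels are distinct and form a code for $\varphi'$. Its size is at least $s(t+1)$.

By averaging, one pair $(i,\varphi')$ is successful for at least $\delta|V|/2$ of the positions $p$. By Lemma A.6(1), their wires reach $(t+1,\varphi',v,\mathrm{in})$ for all but at most $\delta|V|$ tuples $v$. This completes the induction. ∎

#### Step 5: The tasks are indistinguishable

Give each slot $(t,\varphi,j,a)$ an unknown ranging over the space $\hat B_j$ of the frame $\varphi$. The *shift* $(X_p,Y_p)$ of a position $p$ is the sum of the unknowns of its $r$ slots. We impose two kinds of conditions.

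- **Parity.** For each in-position $p$ with tuple $v\in E$, we require $\sum_j(Y_p)_j=b_v$.
- **Wire.** For each wire $e$ from $p$ to $p'$, we require $X_{p'}-X_p-M_e(Y_p,0)=0$ in $\Gamma/Z_e$.

Put $\nu=\lfloor K/n^{c_1}\rfloor$ and $w=\nu+12L(r+1)\nu$. Choose the constant $c_1$ so large that $2w\le\min(s_{\max},c_0K)$.

**Lemma A.8.** Every combination of these conditions with width at most $\nu$ and weight at most $2w$ has weight at most $w$.

*Proof.* Suppose the combination involves $s$ wires and $s'$ parity conditions. Each of its wires $e$ carries a nonzero functional $\xi_e$ on $\Gamma$ that vanishes on $Z_e$.

Form the multigraph whose vertices are the clusters of these wires and whose edges are the wires. It has no loops, because a wire joins different layers. *Mark* a cluster if the form depends on a slot used by one of its ends. Different clusters use disjoint slots, so at most $\nu$ clusters are marked.

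At an unmarked cluster, the incident $\xi_e$ sum to zero. To see this, write any $x\in\Gamma$ as $\sum_jx_j$ with $x_j\in B_j$ in the frame of the cluster. Set each of the cluster's slots with coordinate index $j$ to $(x_j,0)$, and set all other unknowns to zero. Then $X_p=x$ at the ends in this cluster, $X_p=0$ at all other ends, and all $Y_p$ vanish. The form evaluates to $\sum_e\xi_e(x)$ over the incident wires, and this must be zero.

Thus unmarked clusters have degree at least two. At those of degree two, the two functionals are equal and the two ends are close.

Call a cluster a *junction* if it is marked or has degree at least three. All other clusters have degree two, so Lemma A.6(2) gives
$$\sum_{\text{junctions}}(\deg-2)\le2\eta s.$$
We have $\deg\le3(\deg-2)$ at unmarked junctions, and $\deg\le3(\deg-2)+4$ at marked ones. So the junctions have total degree at most $6\eta s+4\nu$. The edges therefore split into at most $3\eta s+2\nu$ paths between junctions, possibly closed, together with cycles that contain no junction.

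Each such path or cycle is a chain on which $\xi_e$ is constant. It has at most two ends in any cluster, so at most two of its wires have any given source. If it had at least $2L$ wires, Lemma A.6(4) would force $\xi_e=0$. Hence it has fewer than $2L$ wires. By Lemma A.6(3), there are at most $\mathrm{poly}\le\nu$ cycles. We conclude that
$$s\le2L(3\eta s+3\nu)=s/2+6L\nu,$$
so $s\le12L\nu$.

Now apply Lemma A.2(2) separately for each pair $(t,\varphi)$. At least $s'$ slots are used by exactly one of the $s'$ parity conditions. Suppose such a slot, with coordinate index $j$, is not used by the source of any of the $s$ wires. Setting its unknown to $(0,\mathbf e_j)$ and all others to zero gives the form the value 1. So there are at most $\nu$ slots of this kind, and $s'\le\nu+rs$. Therefore $s+s'\le w$. ∎

*Proof of Proposition A.1.* By Lemma A.8, we can apply Lemma A.4. Start with $b$ from Lemma A.2, and set $b_v=0$ for every $v$ that occurs in an exceptional parity condition. This changes at most $2w\le K$ entries, so every assignment still violates at least $K$ equations. Put $\Pi=\Pi(0)$ and $\Pi'=\Pi(b)$. Step 4 gives the required sizes and costs. All exceptional conditions now have right-hand side zero, so admissible assignments exist.

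Group the nodes of each SLG into *fibres* by forgetting the labels in their names. Both tasks have the same fibres. Each fibre concerns at most two positions, and hence at most $2r$ unknowns.

Given an admissible assignment to these unknowns, add the shift of each position to the label at that position. This maps the fibre in $\Pi$ bijectively onto the fibre in $\Pi'$, for three reasons.

- The parity conditions ensure that labels allowed for $0$ correspond to labels allowed for $b$.
- The wire conditions ensure that compatibility on wires is preserved.
- The shifts at the ends of a local arc in coordinate $j$ differ by an element of $\hat B_j$.

Duplicator plays with $\lfloor\nu/(2r)\rfloor$ pairs of pebbles. She maintains an admissible assignment on the unknowns of the pebbled fibres, such that its shifts map each pebbled node to its partner. When a pair is lifted, she restricts the assignment accordingly. For each fibre separately, she then chooses an admissible extension to the unknowns of that fibre, and plays the resulting bijection on it. Once Spoiler has chosen a node, she keeps the extension used for its fibre.

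Node features depend only on the fibre. Equalities and edges depend only on the fibres and on whether labels at common positions agree. All pebbled labels at one position receive the same shift, so the pebbles define a partial isomorphism. Thus $\Pi\equiv_k\Pi'$ whenever $k+1\le\nu/(2r)$. ∎

### A.3 Proof of Corollary 4.4

Suppose Duplicator wins on two SLGs with $c(k+1)$ pairs of pebbles. Then she wins with $k+1$ pairs on any $c$-local representation, by reserving $c$ pairs of the first game for each pair of the second.

When a pair is lifted, she maps each tagged tuple to the tuple, with the same tag, of the answers she would give if Spoiler pebbled its entries in turn. This is a bijection on tagged tuples. By Definition 3.1, it restricts to a bijection on nodes and maintains a partial isomorphism.

The three representations are 4-local and have linear size. We may assume $k\le N^{1-\varepsilon}$. Apply Theorem 4.3 with $\varepsilon/2$, dimension $4(k+1)$, and size a small constant multiple of $N$. ∎

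### A.4 Proof of Theorem 4.5

The upper bound follows from $h^*\le2^N$.

For the lower bound, take the system of Lemma A.2 with $r=8$. By property 2, it satisfies the hypothesis of Lemma A.4 with $\nu=w=\lfloor c_0K/2\rfloor$. Set the exceptional right-hand sides to zero. By property 1, the resulting system $b$ is still unsatisfiable.

We build a task for $b$, and one for the zero vector in the same way.

- For each variable $z$ and bit $i$, an action requires and deletes the initial proposition $\mathrm{unset}(z)$, and adds $\mathrm{val}(z,i)$.
- For each equation $v$ and each assignment to its variables that satisfies it, an action requires the corresponding $r$ value propositions and adds the goal proposition $\mathrm{done}(v)$.

Both tasks also contain a $K$-bit counter. Initially $\mathrm{ready}$ and all $\mathrm{zero}_i$ hold. Each of the following actions, for $i\in[K]$, requires and deletes its left side and adds its right side:
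$$\mathrm{ready}\to\mathrm{carry}_1,$$
$$\mathrm{carry}_i,\mathrm{zero}_i\to\mathrm{one}_i,\mathrm{ready},\qquad\mathrm{carry}_i,\mathrm{one}_i\to\mathrm{zero}_i,\mathrm{carry}_{i+1}.$$
A final action requires $\mathrm{carry}_{K+1}$ and adds all goals.

Both tasks are solvable and have size $O(K)$. The task for the zero vector has a plan of length $O(K)$. In the task for $b$, each variable can be set only once and no assignment satisfies all equations. Every plan therefore uses the final action, which requires $2^K$ increments of the counter.

Duplicator wins with $\lfloor\nu/r\rfloor$ pairs of pebbles by the strategy in the proof of Proposition A.1. She adds an admissible assignment to the variable values in the name of each node, and fixes all nodes that mention no value. Each node mentions at most $r$ variables. Admissibility ensures that solutions of a homogeneous equation are mapped to solutions of the corresponding equation for $b$. Taking $K=\Theta(N)$ to be a suitable power of two proves the theorem. ∎
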